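\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\operatorname{Regret}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Regret Budgets: a Short Analysis of\\ Upper Counterfactual Confidence Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \texttt{UCCB} algorithm of Xu and Zeevi showed that optimism can handle contextual bandits with general function classes and large context spaces. Its regret bound was obtained from confidence bounds in policy space and a contextual potential lemma. We give a short, self-contained proof that uses neither. At a fixed context, each action is granted a budget of regret, and completing a square shows that any regret beyond this budget is covered by the regression error. One exponential supermartingale per candidate function then controls that error. The argument recovers the original guarantee with the same algorithm, tuning and constants, simultaneously for all horizons, and it improves the bound by a factor of order $\log(T/K)$. A variant handles infinite action spaces.
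\end{abstract}

\section{Introduction}

\subsection{Motivation}
Optimistic bandit algorithms are valued partly because their analysis is easy to reuse. For contextual bandits with a general function class $\F$, Xu and Zeevi \cite{xz} introduced such an algorithm, Upper Counterfactual Confidence Bounds (\texttt{UCCB}). Their main theorem bounds its regret over $T$ rounds with $K$ actions by $O(\sqrt{KT\log(|\F|T/\delta)}\,\log T)$, with probability at least $1-\delta$. The algorithm and its proof have since been adapted to policy optimization and to contextual Markov decision processes \cite{lm23,lm26,lrcm}.

That proof builds a confidence interval for every policy and adds up the widths along the selected policies. The sum is harmonic, which accounts for the outer factor $\log T$. This raises two questions:
\begin{center}\it
Q1: Can the theorem be proved without confidence bounds for policies\\ and without summing the exploration bonuses?\\[3pt]
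Q2: Does the algorithm really incur the outer logarithm?
\end{center}

\subsection{Contributions}
We answer yes to Q1 and no to Q2, with the same argument.

\paragraph{A proof from two elementary lemmas:} The proof of Theorem 1 in \cite{xz} rests on eight lemmas, two of them imported: a Freedman-type inequality and a variance bound for the square loss. Ours rests on one deterministic inequality and one supermartingale bound, each proved in a few lines. It needs no variance estimate, no Cauchy--Schwarz step over contexts, no optimization over policies and no potential lemma. The only outside tools are the textbook inequalities of Hoeffding, Azuma and Ville.

\paragraph{A sharper bound:} For the unchanged algorithm we obtain regret at most $K+5\sqrt{17KT\log(2|\F|T^3/\delta)}$. With a smaller bonus, the bound at any fixed horizon contains no logarithm of $T$ at all.

\subsection{Contextual bandits under realizability}
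Let $\A=\{1,\dots,K\}$, and let $\F$ be a finite class of measurable functions $\X\times\A\to[0,1]$. In round $t$ the agent sees a context $x_t$, picks an action $a_t$, and observes the entry $r_t(a_t)$ of a reward vector $r_t\in[0,1]^{\A}$. Let $H_t$ be the $\sigma$-field generated by $(x_i,r_i)_{i\le t}$. The context $x_t$ is independent of $H_{t-1}$ and has a fixed law. We write $\E_x$ for integration against this law with the history held fixed.

\begin{assumption}[\textbf{realizability}]\label{asm:real}
Some $f^*\in\F$ satisfies $\E[r_t(a)\mid H_{t-1},x_t]=f^*(x_t,a)$ for every $t$ and $a$.
\end{assumption}

Fix an optimal policy $\pi^*(x)\in\argmax_a f^*(x,a)$. The pathwise regret is
\[
\Reg(T)=\sum_{t=1}^T\big(r_t(\pi^*(x_t))-r_t(a_t)\big).
\]
The agent accesses $\F$ through the least squares estimates
\[
\widehat f_t\in\argmin_{f\in\F}\sum_{i<t}\big(f(x_i,a_i)-r_i(a_i)\big)^2,
\]
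with ties broken by a fixed rule. Throughout, $\delta\in(0,1)$ is fixed, logarithms are natural, and
\[
L_t=\log(2|\F|t^3/\delta).
\]

\subsection{Related literature}

\paragraph{Counterfactual bonuses.} The algorithm and the theorem are due to Xu and Zeevi \cite{xz}. So is the idea of bounding an estimation error by an inverse count plus a squared error, which they call the square trick; we retain it in scalar form. Their infinite-action proof already applies it one context at a time. The closest later analyses are those of Levy and Mansour \cite{lm26} and of Levy, Rosenberg, Cohen and Mansour \cite{lrcm}. Both also argue context by context, and both import their least squares guarantee. The former bounds the sum of the bonuses at the cost of a factor $\log T$, and the bound of the latter has an additional factor $\sqrt{\log T}$. Randomized algorithms for the same problem are analyzed by induction over epochs \cite{sx,qz}.

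\paragraph{Counting arguments and inverse-count bonuses.} Separating the pulls of an arm at a gap-dependent threshold is the classical device of Auer, Cesa-Bianchi and Fischer \cite{acf}. Bonuses inversely proportional to a count have been studied for ordinary bandits by Simchi-Levi, Zheng and Zhu \cite{szz} and for tabular reinforcement learning by Lee and Oh \cite{lo}; see \cite{quasi} for further references. Our step is to apply the threshold to the counterfactual trajectory of each context, where no confidence interval is available, and to charge the rounds beyond the threshold to the regression error. We are not aware of an earlier analysis of \texttt{UCCB} that does so, or that removes the outer logarithm.

\paragraph{Least squares with adaptive data.} We claim no novelty for Lemma \ref{lem:ls}. Its proof is the standard exponential moment method \cite{zhang,rvr}, and a bound of the same order appears in \cite{attias}. We prove it in full so that no part of the work is left to a citation.

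\subsection{Organization}
Section \ref{sec:finite} states the algorithm, the theorem and the two lemmas. Section \ref{sec:infinite} treats infinite action spaces, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:finite} contains the complete proof of the main theorem, and Appendix \ref{app:infinite} the proof of the extension.

\section{Regret budgets for \texttt{UCCB}}\label{sec:finite}

\subsection{The algorithm}
Fix parameters $0<\beta_1\le\beta_2\le\cdots$. For each context $x$, define a \emph{counterfactual trajectory} by $\pi_t(x)=t$ for $t\le K$ and, for $t>K$,
\begin{equation}\label{eq:rule}
\pi_t(x)\in\argmax_{a\in\A}\Big\{\widehat f_t(x,a)+\frac{\beta_t}{N_t(x,a)}\Big\},
\qquad N_t(x,a)=\big|\{i<t:\pi_i(x)=a\}\big|.
\end{equation}
Ties go to the smallest index. In round $t$, \texttt{UCCB} runs this recursion at $x=x_t$ and plays $a_t=\pi_t(x_t)$.

This is Algorithm 1 of \cite{xz}: the variable $\widetilde a_{t,i}$ there is $\pi_i(x_t)$, and the ``$+1$'' in its denominator counts the initial use of each action. The map $\pi_t$ depends only on $\widehat f_1,\dots,\widehat f_t$, so it is determined by $H_{t-1}$.

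\begin{theorem}[\textbf{regret of \texttt{UCCB}}]\label{thm:main}
Let Assumption \ref{asm:real} hold and let $\beta_t=\sqrt{17tL_t/K}$. With probability at least $1-\delta$, every $T\ge1$ satisfies both
\begin{equation}\label{eq:new}
\Reg(T)\le 5\sqrt{17KTL_T}+K
\end{equation}
and
\begin{equation}\label{eq:old}
\Reg(T)\le 2\sqrt{17KTL_T}\,\big(\log(T/K)+1\big)_++\sqrt{2T\log(2/\delta)}+K,
\end{equation}
where $y_+=\max\{y,0\}$.
\end{theorem}

\noindent\textbf{Remark:} Inequality \eqref{eq:old} is Theorem 1 of \cite{xz}. The positive part is omitted there, and it has an effect only for $T<K/e$, during initialization. It cannot be dropped: for $K=4$, $T=1$ and $\delta=0.1$ the expression without it is below $-4$, whereas $\Reg(1)\ge-1$.

\subsection{Key ideas underlying the proof}
Define the gap of an action, and the squared error of $\widehat f_t$ along a counterfactual trajectory, by
\begin{align*}
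g(x,a)&=f^*(x,\pi^*(x))-f^*(x,a)\in[0,1],\\
S_t(x)&=\sum_{i<t}(\widehat f_t-f^*)^2(x,\pi_i(x))=\sum_{a\in\A}N_t(x,a)\,(\widehat f_t-f^*)^2(x,a).
\end{align*}

\paragraph{Key idea 1: give each action a budget.} Before round $t$, action $a$ has cost $N_t(x,a)\,g(x,a)$ on the trajectory of $x$. We allow it to spend $4\beta_t$. Once it has spent more, its bonus is below a quarter of its gap, so only an estimation error can cause it to be selected.

\begin{lemma}[\textbf{regret budget}]\label{lem:budget}
For every history, every context $x$ and every $T\ge1$,
\[
\sum_{t=1}^T g(x,\pi_t(x))\le K(4\beta_T+1)+\sum_{t=1}^T\frac{S_t(x)}{2\beta_t}.
\]
\end{lemma}

\paragraph{Key idea 2: average over contexts last.} The error $S_t(x)$ may be large at a particular context. However, Lemma \ref{lem:budget} is linear in $S_t(x)$, so only its mean matters, and least squares keeps the mean small.

\begin{lemma}[\textbf{least squares error}]\label{lem:ls}
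Let Assumption \ref{asm:real} hold, and suppose that $a_t=\pi_t(x_t)$ with $\pi_t$ determined by $H_{t-1}$. With probability at least $1-\delta/2$, we have $\E_x[S_t(x)]\le 3L_1$ for all $t\ge1$.
\end{lemma}

\subsection{Proof sketch of Theorem \ref{thm:main}}
The conditional mean of the regret in round $t$ is $\rho_t=\E_x[g(x,\pi_t(x))]$. Average Lemma \ref{lem:budget} over $x$ and insert Lemma \ref{lem:ls}. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:master}
\sum_{t=1}^T\rho_t\le K+4K\beta_T+\frac{3L_1}{2}\sum_{t=1}^T\frac1{\beta_t}
\qquad\text{for all }T\ge1.
\end{equation}
It remains to substitute $\beta_t$ and apply Azuma's inequality, which is done in Appendix \ref{app:thm}.

\subsection{Generalization to other tunings}
Inequality \eqref{eq:master} holds for every positive nondecreasing sequence $(\beta_t)$, so the factor $t^3$ in the original tuning can be dropped.

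\begin{corollary}[\textbf{no logarithm of the horizon}]
Let Assumption \ref{asm:real} hold and let $\beta_t=\sqrt{tL_1/K}$. For each fixed $T$, with probability at least $1-\delta$,
\[
\Reg(T)\le 7\sqrt{KT\log(2|\F|/\delta)}+\sqrt{2T\log(2/\delta)}+K.
\]
\end{corollary}
\begin{proof}
Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the right side of \eqref{eq:master} is at most $K+7\sqrt{KTL_1}$. By Azuma's inequality, $\Reg(T)-\sum_{t\le T}\rho_t\le\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$.
\end{proof}

\section{Infinite-action spaces}\label{sec:infinite}
Xu and Zeevi also treat general action sets $\A(x)$. They replace the inverse count by a known \emph{counterfactual action divergence} $V_x(a\,\|\,a_1,\dots,a_n)\in[0,\infty]$. Whenever it is finite, it satisfies
\begin{equation}\label{eq:div}
(f-f^*)^2(x,a)\le V_x(a\,\|\,a_1,\dots,a_n)\sum_{i=1}^n(f-f^*)^2(x,a_i)\qquad\text{for all }f\in\F.
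\end{equation}
Their algorithm \texttt{UCCB-IA} starts the trajectory of $x$ with $d_x\ge1$ prescribed actions. It then follows \eqref{eq:rule} over $\A(x)$, with $V_x(a\,\|\,\pi_1(x),\dots,\pi_{t-1}(x))$ in place of $1/N_t(x,a)$. We take all maxima to be attained and all selections to be measurable. In this setting the potential bound is a hypothesis.

\begin{assumption}[\textbf{per-context potential}]\label{asm:pot}
There are numbers $\mathcal E_x>0$ and a function $P\ge0$ such that, for every $x$ and $T$, each sequence in $\A(x)$ that starts with the prescribed actions satisfies
\[
\sum_{t=1}^T\min\{1,V_x(a_t\,\|\,a_1,\dots,a_{t-1})\}\le\mathcal E_xP(T).
\]
Moreover, $\E_x[d_x]\le\mathcal E:=\E_x[\mathcal E_x]<\infty$.
\end{assumption}

The bound on $\E_x[d_x]$ is not stated in \cite{xz}. It holds in all three examples there, since $\mathcal E_x\ge d_x$ in each. Some such bound is necessary, because the initialization could otherwise repeat a bad action arbitrarily often.

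\begin{theorem}[\textbf{regret of \texttt{UCCB-IA}}]\label{thm:inf}
Let Assumptions \ref{asm:real} and \ref{asm:pot} hold and let $\beta_t=\sqrt{17tL_t/\mathcal E}$. With probability at least $1-\delta$, every $T\ge1$ satisfies
\[
\Reg(T)\le(2P(T)+1)\sqrt{17\mathcal ETL_T}+\mathcal E.
\]
\end{theorem}

With $P(T)=\mathrm{poly}(\log T)$, this is at most the bound in Theorem 2 of \cite{xz}.

\section{Conclusion and future directions}\label{sec:conclusion}
The regret bound of \texttt{UCCB} reduces to a deterministic statement about one context: each action costs at most $4\beta_T+1$, and the regression error covers the rest. This shortens the proof and removes a logarithm. The budget argument relies on having finitely many actions, each with a fixed gap. It would be interesting to find a counterpart that replaces the potential arguments for linear action models and for contextual Markov decision processes.

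\appendix

\section{Proofs for finitely many actions}\label{app:finite}
We use three standard facts; see \cite[Appendix A]{cbl} for the first two and \cite{ville} for the third.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $\xi$ has mean zero and lies in an interval of length $1$, then $\E e^{\lambda\xi}\le e^{\lambda^2/8}$ for all real $\lambda$.
\item \emph{Azuma's inequality.} If $Z_t\in[-1,1]$ is $H_t$-measurable and $s>0$, then $\sum_{t\le T}(Z_t-\E[Z_t\mid H_{t-1}])\ge s$ has probability at most $e^{-s^2/(2T)}$.
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches the level $c>0$ with probability at most $1/c$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:thm}
Put $B_T=K\beta_T=\sqrt{17KTL_T}$. Lemmas \ref{lem:budget} and \ref{lem:ls} give \eqref{eq:master} with probability at least $1-\delta/2$. Since $\beta_t\ge\sqrt{17tL_1/K}$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, the last term of \eqref{eq:master} is at most $3\sqrt{KTL_1/17}\le\frac3{17}B_T$.

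The regret of round $t$ lies in $[-1,1]$ and has mean $\rho_t$ given $H_{t-1}$. By Azuma's inequality,
\[
\Pr\Big(\Reg(T)\ge\sum_{t\le T}\rho_t+\frac{B_T}2\Big)\le e^{-17KL_T/8}\le e^{-2L_T}\le\frac{\delta}{4T^2}.
\]
These probabilities sum over $T$ to less than $\delta/2$. As $4+\frac3{17}+\frac12<5$, inequality \eqref{eq:new} holds for all $T$ with probability at least $1-\delta$.

For $T\ge5K$, \eqref{eq:new} implies \eqref{eq:old}, because $2(\log5+1)>5$. For smaller $T$, \eqref{eq:old} follows from $\Reg(T)\le T$: either $T\le K$, or $K<T<5K$ and then $T\le\sqrt{5KT}\le B_T$, because $17L_T\ge17\log2>5$. \qed

\subsection{Proof of Lemma \ref{lem:budget}}
Fix $x$ and drop it from the notation. Call a round $t\le T$ \emph{within budget} if its action $a=\pi_t$ satisfies $N_t(a)g(a)\le4\beta_t$. If $t$ is the last such round with action $a$, then all such rounds with action $a$ together cost at most
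\[
(N_t(a)+1)\,g(a)\le4\beta_T+1.
\]
Hence the rounds within budget cost at most $K(4\beta_T+1)$.

Now take any other round $t$, with action $a$. Since $N_t(a)g(a)>0$, we have $t>K$ and $a\ne\pi^*$. Write
\[
\beta=\beta_t,\quad n=N_t(a),\quad m=N_t(\pi^*),\quad u=\widehat f_t(a)-f^*(a),\quad v=f^*(\pi^*)-\widehat f_t(\pi^*),
\]
so that $n,m\ge1$. Rule \eqref{eq:rule} preferred $a$ to $\pi^*$, which means $u+v\ge g(a)-\beta/n+\beta/m$. Expanding $(ky-2\beta)^2\ge0$ gives $ky^2\ge4\beta(y-\beta/k)$ for all $k>0$ and real $y$. Therefore
\[
S_t\ge nu^2+mv^2\ge4\beta\Big(u+v-\frac\beta n-\frac\beta m\Big)\ge4\beta\Big(g(a)-\frac{2\beta}n\Big)\ge2\beta g(a),
\]
where the last step uses $ng(a)>4\beta$. So this round costs at most $S_t/(2\beta_t)$. \qed

\subsection{Proof of Lemma \ref{lem:ls}}
Fix $f\in\F$, and put
\[
\Delta_i=(f-f^*)(x_i,a_i),\qquad \xi_i=r_i(a_i)-f^*(x_i,a_i),\qquad D_i=\E_x\big[(f-f^*)^2(x,\pi_i(x))\big].
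\]
Then $D_i=\E[\Delta_i^2\mid H_{i-1}]$. In round $i$, the square loss of $f$ minus that of $f^*$ is $Y_i=\Delta_i^2-2\Delta_i\xi_i$. Given $H_{i-1}$ and $x_i$, Hoeffding's lemma with $\lambda=2\Delta_i$ yields
\[
\E[e^{-Y_i}\mid H_{i-1},x_i]\le e^{-\Delta_i^2/2}\le1-\Delta_i^2/3.
\]
The second step uses $e^{-y/2}\le1-y/3$ on $[0,1]$, which holds at both endpoints and hence by convexity. Averaging over $x_i$ gives $\E[e^{-Y_i}\mid H_{i-1}]\le1-D_i/3\le e^{-D_i/3}$.

Thus $\exp\sum_{i\le n}(D_i/3-Y_i)$, $n\ge0$, is a nonnegative supermartingale started at $1$. Apply Ville's inequality at level $2|\F|/\delta$ and take a union bound over $\F$. With probability at least $1-\delta/2$,
\[
\sum_{i<t}D_i\le3L_1+3\sum_{i<t}Y_i\qquad\text{for all }f\in\F\text{ and all }t\ge1.
\]
On this event take $f=\widehat f_t$. The left side equals $\E_x[S_t(x)]$, and $\sum_{i<t}Y_i\le0$ because $\widehat f_t$ minimizes the square loss over a class containing $f^*$. \qed

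\section{Proof for infinite action spaces}\label{app:infinite}

\paragraph{Proof of Theorem \ref{thm:inf}.}
For $T\le\mathcal E$ the bound follows from $\Reg(T)\le T$. Let $T>\mathcal E$, so that $\beta_T>1$. Fix $x$ and a round $t$ with $d_x<t\le T$. Define $a$, $u$ and $v$ as in the proof of Lemma \ref{lem:budget}, and let $V(\cdot)=V_x(\cdot\,\|\,\pi_1,\dots,\pi_{t-1})$.

If $V(a)<1$, then $V(\pi^*)$ is finite, because $a$ maximizes the index. By \eqref{eq:div},
\[
u\le\sqrt{V(a)S_t}\le\beta_tV(a)+\frac{S_t}{4\beta_t},\qquad\text{and likewise}\qquad v\le\beta_tV(\pi^*)+\frac{S_t}{4\beta_t}.
\]
The selection rule then gives $g(a)\le u+v+\beta_tV(a)-\beta_tV(\pi^*)\le2\beta_tV(a)+S_t/(2\beta_t)$. If instead $V(a)\ge1$, then $g(a)\le1\le2\beta_T$. In both cases,
\[
g(a)\le2\beta_T\min\{1,V(a)\}+\frac{S_t}{2\beta_t}.
\]
Sum over $t$, add $d_x$ for the initial rounds, and average over $x$. The proof of Lemma \ref{lem:ls} did not use finiteness of the action set. Together with Assumption \ref{asm:pot}, it shows that with probability at least $1-\delta/2$, for all $T>\mathcal E$,
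\[
\sum_{t=1}^T\rho_t\le\mathcal E+2\mathcal E\beta_TP(T)+\frac{3L_1}2\sum_{t=1}^T\frac1{\beta_t}.
\]
The two estimates of Appendix \ref{app:thm} apply with $\mathcal E\ge1$ in place of $K$. The last term is at most $\frac3{17}\mathcal E\beta_T$, and with probability at least $1-\delta/2$ we have $\Reg(T)-\sum_{t\le T}\rho_t\le\frac12\mathcal E\beta_T$ for all $T$. Since $\mathcal E\beta_T=\sqrt{17\mathcal ETL_T}$ and $\frac3{17}+\frac12<1$, the theorem follows. \qed

\end{document}
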